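# A Short Proof of Consistent Coverage for Safe Policy Improvement in Non-Stationary MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe policy improvement in a non-stationary environment requires a confidence interval for a policy's *future* performance. Chandak, Jordan, Theocharous, White and Thomas construct one with the wild bootstrap, and deduce its asymptotic coverage from a general bootstrap consistency theorem. We give a direct proof of about one page. It uses a trace identity, one application of the ordinary central limit theorem, and the fact that each of $n+1$ independent standard normal variables is equally likely to be the largest. We also show that the original statement lacks a non-degeneracy condition, without which coverage can be below 1%. The proof works under a weak condition of this kind, for Fourier bases of every order and period.

## 1 Introduction

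A reinforcement learning system in a changing environment should adopt a new policy only if that policy is likely to do well in the episodes still to come. The SPIN algorithm of Chandak et al. [1] decides this by fitting a trend to estimates of past performance and placing a wild bootstrap interval around the forecast. Its main guarantee, Theorem 2 of [1], says that the coverage of this interval tends to the nominal level. The proof calls on Theorem 3.2 of Djogbenou, MacKinnon and Nielsen [2], which contains the probabilistic work. This leads to our question: *How little is needed to prove the guarantee from first principles?*

The conventional analysis of the wild bootstrap [2–5] has several stages. One proves a central limit theorem and the consistency of the sandwich variance estimator. One then proves both again for the resampled data, conditionally on the sample. Finally, one passes from conditional laws to uniform convergence of distribution functions, and from there to random quantiles.

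An alternative, going back to Hoeffding [6], studies several resampled statistics jointly and unconditionally. Bücher and Kojadinovic [7] show that such joint convergence is equivalent to conditional consistency, and derive valid intervals from it. The argument closest to ours is that of Hemerik, Goeman and Finos [8]. They combine joint normality with a rank argument for a fixed number of sign flips of unstudentized score sums. We borrow that structure. The interval of [1] additionally requires us to handle residuals, a variance estimate recomputed in each resample, and quantiles of the whole bootstrap distribution. For residuals we use a classical trace identity, familiar from Freedman's work on the regression bootstrap [9]. Toulis [10] also compares randomized residuals with randomized errors, under an invariance assumption on the errors.

**Contributions:** Our proof rests on two observations.

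1. A single scalar bound replaces residuals by true noise in both the original and the resampled statistic. No matrix needs to converge, and the regression coefficients are never analyzed.
2. The $n$-th moment of the bootstrap $p$-value is the probability that the statistic is at least as large as $n$ resampled copies. This tends to $1/(n+1)$, so the $p$-value is asymptotically uniform. No conditional limit theorem or convergence of quantiles is needed.

The individual tools are standard, and our contribution is the short route through them. No result about the bootstrap is cited in the proof.

**Limitations:** Theorem 2 of [1] is false as printed, because it allows the noise to die out (Proposition 1). We prove its exact conclusion from its hypotheses together with one non-degeneracy condition, Assumption 3. For the basis as printed in [1], this condition says only that the total variance diverges, and every positive summable sequence of variances admits a counterexample. Like the original, our result is asymptotic and concerns independent trajectories.

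## 2 Notation

Episode $i$ takes place in a possibly random MDP $M_i$ under a behavior policy $\beta_i$, and produces a trajectory $H_i$ of states $S_i^j$, actions $A_i^j$ and rewards $R_i^j$. The data are $\mathcal D=(H_1,\dots,H_k)$. Episodes last at most $T$ steps, rewards lie in $[-R_{\max},R_{\max}]$, and the discount factor is $\gamma\in[0,1)$.

Fix a policy $\pi$. Write $\rho(\pi,M)$ for its expected return in $M$, and let $\rho(\pi,i):=\mathbb E[\rho(\pi,M_i)]$. The target is $\rho:=\rho(\pi,k+\delta)$, the performance $\delta$ episodes ahead. Past performance is estimated by per-decision importance sampling:

$$
Y_i:=\sum_{j=0}^{T-1}\Bigg(\prod_{l=0}^{j}\frac{\pi(A_i^l\mid S_i^l)}{\beta_i(A_i^l\mid S_i^l)}\Bigg)\gamma^jR_i^j,
\qquad v_i:=\operatorname{Var}(Y_i).
$$

The Fourier basis of order $d$ and period $\tau>0$ is the row vector $\phi(x)$ with entries $1$, $\sin(2\pi nx/\tau)$ and $\cos(2\pi nx/\tau)$ for $1\le n\le d$. The formula in [1] has $\tau=1$ and a normalizing constant that affects nothing below. At integer times that formula is constant, so fitting a trend requires rescaling time. We cover every rescaling by allowing any $\tau$, which may depend on $k$.

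Features that are redundant as functions on the integers are removed, keeping the constant. This leaves $p\le 2d+1$ features. The $k\times p$ matrix $\Phi$ with rows $\phi(1),\dots,\phi(k)$ then has full column rank for $k\ge 2d+1$, by the Vandermonde determinant. Define

$$
\lambda^\top:=\phi(k+\delta)(\Phi^\top\Phi)^{-1}\Phi^\top,\qquad
P:=\Phi(\Phi^\top\Phi)^{-1}\Phi^\top,\qquad Q:=I-P.
$$

Here $P$ and $Q$ are orthogonal projections and $\operatorname{tr}P=p$. Also $\lambda^\top P=\lambda^\top$, and $\lambda\ne0$ because $\lambda^\top\Phi=\phi(k+\delta)$.

Let $\odot$ denote the entrywise product and $\|\cdot\|$ the Euclidean norm. The forecast, its sandwich standard error and the $t$-statistic of [1] are

$$
\hat\rho:=\lambda^\top Y,\qquad \hat s:=\|\lambda\odot QY\|,\qquad t:=(\hat\rho-\rho)/\hat s.
$$

The wild bootstrap draws $\sigma$ uniformly from $\{-1,1\}^k$, independently of $\mathcal D$, and sets $Y^*:=PY+\sigma\odot QY$. It computes $\hat\rho^*$ and $\hat s^*$ from $Y^*$ by the same formulas, and returns $t^*:=(\hat\rho^*-\hat\rho)/\hat s^*$. Ratios with zero denominator are set to $0$.

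Let $F$ be either the distribution function of $t^*$ given $\mathcal D$, or the empirical distribution function of $B$ independent resamples, where $B\to\infty$ with $k$. For $u\in[0,1]$, let $t^*_u$ be any $u$-quantile of $F$, so that $F(t_u^*-)\le u\le F(t_u^*)$. The confidence interval is

$$
\mathcal C:=\big[\hat\rho-\hat s\,t^*_{1-\alpha/2},\ \ \hat\rho-\hat s\,t^*_{\alpha/2}\big].
$$

All limits are taken as $k\to\infty$.

## 3 The Coverage Problem for Non-stationary MDPs

**Problem Statement:** We want to show that $\Pr(\rho\in\mathcal C)\to1-\alpha$. The hypotheses of [1] are independence of the trajectories and the following two assumptions.

**Assumption 1** (Smooth performance). *There are a vector $w$ and independent mean-zero variables $\xi_i$ with $\rho(\pi,M_i)=\phi(i)w+\xi_i$ for $1\le i\le k+\delta$.*

**Assumption 2** (Full support). *There is a $c\in(0,1)$ with $\beta_i(a\mid s)>c$ for all $i$, $s$ and $a$.*

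As in the proof in [1], one constant $c$ serves for all states and actions.

Given $M_i$, the product of ratios in the $j$-th term of $Y_i$ is the likelihood ratio of $\pi$ to $\beta_i$ for the history through step $j$. Hence $\mathbb E[Y_i]=\rho(\pi,i)=\phi(i)w$. Each such product is at most $c^{-T}$. The noise $\varepsilon:=Y-\Phi w$ therefore has independent entries with

$$
\mathbb E[\varepsilon_i]=0,\qquad \mathbb E[\varepsilon_i^2]=v_i,\qquad |\varepsilon_i|\le K:=\frac{2c^{-T}R_{\max}}{1-\gamma}. \tag{1}
$$

Since $\lambda^\top\Phi w=\rho$, $\lambda^\top P=\lambda^\top$ and $Q\Phi=0$, both statistics are values of one function:

$$
t=g(\varepsilon),\qquad t^*=g(\sigma\odot Q\varepsilon),\qquad\text{where}\quad g(x):=\frac{\lambda^\top x}{\|\lambda\odot Qx\|}. \tag{2}
$$

**Hardness of the Problem:** These hypotheses allow all the noise to sit in events that are unlikely ever to be observed. Resampling cannot detect such noise.

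**Proposition 1** (Failure of coverage). *Fix an order $d$, an integer period $1\le\tau\le2d+1$, and a summable sequence $\theta_i\in(0,1)$. There is a non-stationary MDP with independent trajectories, satisfying Assumptions 1 and 2, for which $v_i=\theta_i(1-\theta_i)$ and, for every $\alpha\in(0,1)$,*

$$
\limsup_{k\to\infty}\Pr(\rho\in\mathcal C)\le1-\prod_{i\ge1}(1-\theta_i)\le\sum_{i\ge1}\theta_i.
$$

Taking $\theta_i=2^{-i}/100$ gives limiting coverage below 1%. The proposition includes both the printed basis, $\tau=1$, and a basis with no redundant features, $\tau=2d+1$. It does not contradict [2], which imposes conditions on the variance that are absent from its restatement in [1].

**A non-degeneracy assumption:** Let $V:=\operatorname{Var}(\hat\rho)=\sum_i\lambda_i^2v_i$. We ask that the weight of each episode be small compared with the standard deviation of the forecast. This is a negligibility condition of the kind used by Eicker [11].

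**Assumption 3** (Non-degenerate noise). $V/\max_i\lambda_i^2\to\infty$.

**Proposition 2** (Sufficient conditions).

*(a) For any choice of periods, Assumption 3 holds if $k\min_{i\le k}v_i\to\infty$. In particular, it holds if the variances are bounded away from zero.*

*(b) If the eigenvalues of $\Phi^\top\Phi/k$ are bounded away from zero, it holds if $k^2V\to\infty$.*

*(c) For $\tau=1$, it holds if and only if $\sum_{i\le k}v_i\to\infty$.*

After scaling the rewards, every positive summable sequence of variances occurs in Proposition 1, and coverage then fails for all small $\alpha$. Thus, for $\tau=1$ and positive variances, no weaker condition on the variances can replace Assumption 3. Both propositions are proved in Appendix A. Neither is used in the proof of the theorem.

## 4 Coverage of Confidence Intervals for Future Performance

**Theorem 1** (Consistent coverage). *Suppose that the trajectories are independent, $\phi$ is a Fourier basis, and Assumptions 1–3 hold. Then, for every $\alpha\in[0,1]$,*

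$$
\Pr\Big(\rho(\pi,k+\delta)\in\big[\hat\rho-\hat s\,t^*_{1-\alpha/2},\ \hat\rho-\hat s\,t^*_{\alpha/2}\big]\Big)\to1-\alpha.
$$

The proof, in Appendix B, has three steps.

**Removing the Regression:** A projection of rank $p$ captures at most $pK^2$ of the noise's expected squared length, however large $k$ is. All normalized weights are small, so this part is negligible. Up to vanishing errors, $t$ is a weighted sum of the noises, and $t^*$ is the same sum with random signs.

**One Central Limit Theorem:** This sum and any $n$ independently sign-flipped copies are uncorrelated. They therefore converge jointly to independent standard normal variables.

**Symmetry:** In the limit, $t$ is the largest of the $n+1$ variables with probability $1/(n+1)$. These numbers are the moments of the uniform distribution, so $F(t)$ is asymptotically uniform.

**Remark:** The proof also gives $\Pr(t\le t_u^*)\to u$, which covers the one-sided bounds used in a safety test. If the number $B$ of resamples is held fixed, Lemma 2 below shows that the rank of $t$ among them is asymptotically uniform. The interval built from order statistics $l<r$ then has limiting coverage $(r-l)/(B+1)$, as in the rank argument of [8]. The vector $w$ and the laws of the trajectories may depend on $k$, provided that $d$ and $K$ do not.

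## 5 Conclusion

Consistent coverage of the SPIN interval follows from second-moment bounds, the ordinary central limit theorem and symmetry. The guarantee requires that the forecast average over enough noise. Proposition 1 shows that this requirement matters for safety: when the variance comes from rare events that the data have not revealed, the interval can miss with high probability.

---

## A Hardness Results

### A.1 Why is a further assumption needed?

*Proof of Proposition 1.* Each episode has one step and one available action. Its reward is $1-\theta_i$ with probability $\theta_i$ and $-\theta_i$ otherwise, independently across episodes. All performances are zero, so Assumptions 1 and 2 hold, and $Y_i=\varepsilon_i$ is the reward. With probability $\prod_i(1-\theta_i)$ we have $\varepsilon_i=-\theta_i$ for every $i$. It suffices to show that, on this event, the probability of coverage tends to zero.

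The frequencies $n/\tau$ with $|n|\le d$ include all multiples of $1/\tau$ modulo $1$. The features therefore span the $\tau$-periodic sequences, and least squares averages over residue classes. There are finitely many classes, so we may let $k\to\infty$ with $k+\delta$ in a fixed class $J\subseteq\{1,2,\dots\}$. Put $J_k:=J\cap[1,k]$. Then

$$
g(x)=\frac{\sum_{J_k}x_i}{\sqrt{\sum_{J_k}x_i^2-\big(\sum_{J_k}x_i\big)^2/|J_k|}}.
$$

Let $L:=\sum_J\theta_i$ and $W:=(\sum_J\theta_i^2)^{1/2}>0$. Then $\hat s>0$ for large $k$, and $t\to-L/W$.

On $J_k$, the residual vector $Q\varepsilon$ differs from $(-\theta_i)$ by a constant vector of norm at most $L/\sqrt{|J_k|}\to0$. Take the signs from a single infinite sequence. Then $\sum_{J_k}(Q\varepsilon)_i^2\to W^2$, and $\sum_{J_k}\sigma_i(Q\varepsilon)_i\to-\sum_J\sigma_i\theta_i$ in mean square. Consequently,

$$
t^*-t\ \to\ \frac1W\sum_{i\in J}(1-\sigma_i)\theta_i\qquad\text{in probability.}
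$$

The limit is almost surely positive, because $J$ is infinite. Thus $\Pr(t^*\le t\mid\mathcal D)\to0$, and $F(t)\to0$ in probability for either choice of $F$. When $F(t)<\alpha/2$ we have $t<t^*_{\alpha/2}$, and so $\rho\notin\mathcal C$. ∎

### A.2 When does the assumption hold?

Part (a) below averages a linear recurrence over its step size. This device appears in Chen, Kane, Price and Song [12, Section 5], with much better constants than we need.

*Proof of Proposition 2.* (a) Put $q:=2d+1$. We have $\lambda_i=f(i)$, where

$$
f(x):=\phi(x)(\Phi^\top\Phi)^{-1}\phi(k+\delta)^\top
$$

is a linear combination of $q$ sequences $z_n^x$ with $|z_n|=1$. For an integer $h$, expand $\prod_n(1-z_n^{-h}X)=\sum_{l=0}^qc_lX^l$. Then $c_0=1$ and $|c_l|\le\binom ql$. The polynomial vanishes at each $z_n^h$, so $\sum_lc_lf(i+lh)=0$. Therefore

$$
|f(i)|\le\sum_{l=1}^q\binom ql|f(i+lh)|.
$$

Let $N:=\lfloor(k-1)/(2q)\rfloor$ and $1\le i\le k$. The points $i+lh$ stay in $[1,k]$ either for all $h\in\{1,\dots,N\}$ or for all $h\in\{-1,\dots,-N\}$. Summing over those $h$ and applying Cauchy–Schwarz for each $l$ gives $N|\lambda_i|\le2^q\sqrt N\,\|\lambda\|$. Since $V\ge\|\lambda\|^2\min_{i\le k}v_i$,

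$$
V/\max_i\lambda_i^2\ \ge\ 4^{-q}N\min_{i\le k}v_i\ \to\ \infty.
$$

(b) If the eigenvalues are at least $\kappa>0$, then $|\lambda_i|\le(d+1)/(\kappa k)$, because $\|\phi(x)\|^2\le d+1$. Hence $V/\max_i\lambda_i^2\ge\kappa^2k^2V/(d+1)^2\to\infty$.

(c) Here $\lambda_i=1/k$, so $V/\max_i\lambda_i^2=\sum_{i\le k}v_i$. ∎

## B Uncertainty Estimation

### B.1 Preliminary

Write $\Rightarrow$ for convergence in distribution, and $o_P(1)$ for a term that tends to zero in probability. Besides Slutsky's lemma, the portmanteau lemma and the Weierstrass approximation theorem, we use only the bounded case of the Lindeberg–Feller theorem [13, Proposition 2.27].

**Central limit theorem.** *For each $k$, let $Z_{k1},\dots,Z_{kk}$ be independent mean-zero random vectors of a fixed dimension, with $\sum_i\operatorname{Cov}(Z_{ki})=I$. If $\|Z_{ki}\|\le c_k$ for constants $c_k\to0$, then $\sum_iZ_{ki}\Rightarrow\mathcal N(0,I)$.*

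The function $g$ in (2) is unchanged when $\lambda$ is replaced by $b:=\lambda/\sqrt V$. By the definition of $V$ and Assumption 3,

$$
\sum_ib_i^2v_i=1,\qquad m:=\max_i|b_i|\to0. \tag{3}
$$

### B.2 Proof of Consistent Coverage

**Lemma 1.** *We have $\Pr(\hat s>0)\to1$, and*

$$
t=b^\top\varepsilon+o_P(1),\qquad t^*=b^\top(\sigma\odot\varepsilon)+o_P(1).
$$

*Proof.* Both $\varepsilon$ and $\sigma\odot\varepsilon$ have uncorrelated mean-zero entries with variances $v_i\le K^2$. Hence

$$
\mathbb E\|P\varepsilon\|^2=\mathbb E\|P(\sigma\odot\varepsilon)\|^2=\sum_iP_{ii}v_i\le pK^2. \tag{4}
$$

*Denominators.* The variable $\|b\odot\varepsilon\|^2=\sum_ib_i^2\varepsilon_i^2$ has mean $1$ and variance at most $\sum_ib_i^4K^2v_i\le m^2K^2$. It therefore tends to $1$ in probability. Next,

$$
Q\varepsilon=\varepsilon-P\varepsilon,\qquad
Q(\sigma\odot Q\varepsilon)=\sigma\odot\varepsilon-P(\sigma\odot\varepsilon)-Q(\sigma\odot P\varepsilon).
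$$

Sign changes preserve norms, $Q$ does not increase them, and $\|b\odot x\|\le m\|x\|$. So each of the denominators $\|b\odot Q\varepsilon\|$ and $\|b\odot Q(\sigma\odot Q\varepsilon)\|$ differs from $\|b\odot\varepsilon\|$ by at most

$$
m\|P\varepsilon\|+m\|P(\sigma\odot\varepsilon)\|.
$$

This is $o_P(1)$ by (3) and (4), so both denominators tend to $1$ in probability. The first equals $\hat s/\sqrt V$, which gives $\Pr(\hat s>0)\to1$.

*Numerators.* The numerator of $t$ is $b^\top\varepsilon$, and that of $t^*$ is $b^\top(\sigma\odot\varepsilon)-b^\top(\sigma\odot P\varepsilon)$. Averaging first over the signs,

$$
\mathbb E\big[(b^\top(\sigma\odot P\varepsilon))^2\big]=\mathbb E\|b\odot P\varepsilon\|^2\le m^2pK^2\to0.
$$

Finally, $b^\top\varepsilon$ and $b^\top(\sigma\odot\varepsilon)$ have second moment $1$, so dividing them by $1+o_P(1)$ changes them by $o_P(1)$. ∎

**Lemma 2.** *Fix $n$, and let $t^{*1},\dots,t^{*n}$ be computed from the same data with independent sign vectors $\sigma^1,\dots,\sigma^n$. Then*

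$$
(t,t^{*1},\dots,t^{*n})\Rightarrow\mathcal N(0,I_{n+1}).
$$

*Proof.* By Lemma 1, this vector equals $\sum_iZ_i+o_P(1)$, where $Z_i:=b_i\varepsilon_i\,(1,\sigma_i^1,\dots,\sigma_i^n)$. The $Z_i$ are independent and have mean zero. Their covariance matrices are $b_i^2v_iI_{n+1}$, which sum to $I_{n+1}$. Their norms are at most $mK\sqrt{n+1}\to0$. The central limit theorem and Slutsky's lemma give the claim. ∎

*Proof of Theorem 1.* First let $F$ be the distribution function of $t^*$ given $\mathcal D$. The resamples are independent given $\mathcal D$, so for every $n\ge1$,

$$
\mathbb E[F(t)^n]=\Pr\big(t^{*1}\le t,\dots,t^{*n}\le t\big)\ \to\ \frac1{n+1}=\int_0^1x^n\,dx.
$$

The limit follows from Lemma 2, because independent standard normal variables almost surely have no ties and each is equally likely to be the largest. The same calculation with strict inequalities applies to $F(t-)$. Polynomials are dense in $C[0,1]$, so

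$$
F(t)\Rightarrow\mathrm{Uniform}[0,1]\qquad\text{and}\qquad F(t-)\Rightarrow\mathrm{Uniform}[0,1]. \tag{5}
$$

Using $B$ resamples instead replaces these two conditional probabilities by sample frequencies, each with mean squared error at most $1/(4B)\to0$. Thus (5) holds for either choice of $F$.

By the definition of a quantile, for every $u\in[0,1]$,

$$
\{F(t)<u\}\subseteq\{t<t_u^*\}\subseteq\{t\le t_u^*\}\subseteq\{F(t-)\le u\}.
$$

By (5), all four events have probability tending to $u$. This remains true if $u$ is perturbed by at most $1/B$, as happens when an order-statistic index is rounded.

When $\hat s>0$, the event $\rho\in\mathcal C$ is exactly $t^*_{\alpha/2}\le t\le t^*_{1-\alpha/2}$. Since $\Pr(\hat s>0)\to1$,

$$
\Pr(\rho\in\mathcal C)=\Pr\big(t\le t^*_{1-\alpha/2}\big)-\Pr\big(t<t^*_{\alpha/2}\big)+o(1)\ \to\ 1-\alpha.\qquad∎
$$
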